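# The Worst-Case Energy Cost of Causal Bandwidth Allocation in Federated Edge Learning with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated edge learning (FEEL), $K$ devices share an uplink band, and each has a long-term energy budget. Hu, Chen and Larsson handle these budgets with virtual queues. We ask how well any causal allocator can keep them when the data stream, and hence the sequence of required uploads, is arbitrary and unknown. We give a rule that stays within $1+(\ln K)/e$ times every budget, on each sample path on which a non-causal allocator can meet all budgets with the same uploads. If any number of devices may upload in a round, no causal rule guarantees a factor below $\sum_{j=1}^K (j-1)^{j-1}/j^j$ for all system parameters. The two bounds differ by less than $0.008$ for every $K$, and the exact value for $K=2$ is $5/4$. With at most $\zeta\ge2$ uploads per round, the worst-case factor is still at least $(1-1/\zeta)^\zeta\ln K$. Exact minimization of the queue-weighted energy can lose a factor of order $\sqrt{K/\log K}$ once $\zeta>\lceil\log_2K\rceil$. The lower bounds use identical devices on a static channel, with bursty arrivals, no computation energy, high spectral efficiency and a high power limit.

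## I. Introduction

A FEEL device spends energy on training and on sending its update before a deadline. Devices that upload together compete for bandwidth, so the server can save energy at one device by spending more at the others. The right choice depends on which devices will be needed later. With streaming data, the server does not know this.

### A. Motivation and Related Work

Hu, Chen and Larsson [1] combine streaming data with long-term energy constraints. They first schedule devices, favoring those with important new data. They then allocate bandwidth and power to reduce a sum of energies weighted by virtual queues. Related Lyapunov designs appear in [2]. The standard guarantee for such rules assumes i.i.d. or ergodic states [3], but data arrivals need not be stationary. Indeed, two of the three arrival patterns simulated in [1] peak at device-specific times. We study how far the energy guarantee can be extended to general streams.

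For arbitrary inputs, Neely [4] compares Lyapunov control with a benchmark that meets the constraints in every window of fixed length. Liang and Modiano [5] study this benchmark and a backlog-limited one. They also show that an unrestricted adversary forces linear regret or linear backlog. Our question concerns the unrestricted case: by what factor must the budgets be exceeded?

The closest quantitative results concern online load balancing. When each job can go to a subset of $K$ machines, the optimal randomized ratio is $\ln K+O(1)$ [6]. Ratios $O(\log K)$ hold for unrelated machines [7] and for jobs that offer several load vectors [8]. Exact minimax results for water-filling with divisible resources are given in [9]. A guarantee that covers the linear costs of [6] cannot be below $\ln K$. However, that lower bound does not apply to bandwidth allocation, where every upload must be paid for by its own device.

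Several ingredients below are borrowed. The shrinking-set adversary is from [6], exponential prices are from [7], and a price that is first flat and then exponential is used for online knapsack in [10]. Our energy accounts resemble directional water-filling [11]. The weights in the converse are a variant of those in Pólya's proof of Carleman's inequality [12]. Inequalities of Hardy type have also been used in speed scaling [13].

### B. Novelty and Contributions

We treat the schedule as an input and require every scheduled update to arrive on time. The allocation therefore has no effect on the learning process.

- We show that the energy model of [1] is *log-convex* in the allocation. This yields a causal rule with factor $1+(\ln K)/e$, whose leading term is $e$ times smaller than is possible for linear costs.
- We prove a converse, in the worst case over system parameters, that is within $0.008$ of this factor when all devices may upload together. A second converse covers a limited number of simultaneous uploads.
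- We show that queue-weighted energy minimization can be worse by a factor polynomial in $K$, when more than $\lceil\log_2K\rceil$ devices may upload together.

### C. Paper Organization

Sections II and III give the model and the problem. Section IV presents the algorithm, Section V states the results, and Section VI concludes. All proofs are in the Appendix.

## II. System Model

There are $K\ge2$ devices. In round $t=1,2,\dots$, a possibly empty set $\Pi(t)$ of at most $\zeta\le K$ devices must deliver an update.

### A. Energy Consumption Model

We use the model of [1]. Device $k\in\Pi(t)$ runs $c$ cycles at frequency $f_k$ and spends $\lambda cf_k^2$, where $\lambda\ge0$. It then sends $S$ bits at the Shannon rate, using a fraction $\rho_k$ of the bandwidth $B$. Its channel gain is $|g_k(t)|^2$, and the noise density is $N_0$.

Transmission energy increases with power [1, App. B]. It is therefore best to use all the time $\tau_k=T_{\rm rd}-c/f_k$ left before the deadline $T_{\rm rd}$. The energy is then

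$$E_k=\frac{\lambda c^3}{(T_{\rm rd}-\tau_k)^2}+\frac{N_0S\ln2}{|g_k(t)|^2}\,\psi\!\left(\frac{S\ln 2}{\rho_kB\tau_k}\right),\qquad \psi(x)=\frac{e^x-1}{x}.\tag{1}$$

We write $u_k=E_k/E_k^{\rm avg}$ for the energy in units of the device's per-round budget, and set $u_k=0$ for $k\notin\Pi(t)$.

### B. Latency Model

An allocation $a=(\rho_k,\tau_k)_{k\in\Pi(t)}$ with positive entries is feasible if

$$\sum_k\rho_k\le1,\qquad \tau_k\le T_{\rm rd}-\frac{c}{f_k^{\max}(t)},\qquad \rho_kB\log_2\!\Big(1+\frac{P_k^{\max}|g_k(t)|^2}{\rho_kBN_0}\Big)\ge\frac S{\tau_k}.\tag{2}$$

Let $\mathcal A(t)$ be the feasible set. We assume it is nonempty, as it is after the dropping step of [1]. We also assume that $f_k^{\max}(t)$ is bounded, so that $u_k\le u_{\max}$ for some constant $u_{\max}$.

In [1], frequencies are fixed before the channel is known. That case is covered by treating each $\tau_k$ as an input, for both the allocator and its benchmark. All results hold in either version.

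**Lemma 1.** *The set $\mathcal A(t)$ is compact and convex. For $k\in\Pi(t)$, the function $\ln u_k$ is continuous and convex on it.*

## III. Causal Resource Management

A *stream* is a sequence of upload sets, channel gains and frequency limits (or frequencies). It is *sustainable* if some sequence of feasible allocations, chosen with knowledge of the whole stream, has normalized energies $o_k(t)$ with

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}o_k(t)\le1\quad\text{for all }k.$$

This is the long-term energy constraint of [1], read on a single sample path.

A *causal policy* knows the fixed system parameters and the stream up to the current round. It may randomize, and it is given no statistics of the stream.

**Definition 1.** The *energy factor* of a policy is the supremum, over sustainable streams and devices $k$, of

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[u_k(t)].$$

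Let $R^*(K,\zeta)$ be the supremum, over system parameters, of the infimum of this factor over causal policies.

## IV. Dynamic Resource Allocation Algorithm

Each device opens one *account* per round, representing that round's budget. Spent energy is poured into the lowest accounts. Let $x_k^t(i)$ be the level of account $i\le t$ after round $t$, with $x_k^{t-1}(t)=0$. Pouring an amount $v\ge0$ in round $t$ produces the unique water level $\ell_k(v)\ge0$ that solves

$$\sum_{i\le t}\big(\ell_k(v)-x_k^{t-1}(i)\big)^+=v.\tag{3}$$

The price at level $x$, and the average price of the amount $v$, are

$$p(x)=\min\big\{K,\max\{1,\exp(ex-1)\}\big\},\qquad \bar p_k(v)=\frac1v\int_0^vp(\ell_k(w))\,dw.$$

**Algorithm 1.** In each round $t$:

1. Open a new account at level zero for every device.
2. Choose $a\in\mathcal A(t)$ to minimize
$$\sum_{k\in\Pi(t)}J_k(u_k(a)),\qquad J_k(u)=\int_0^u\bar p_k(v)\,dv.\tag{4}$$
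3. With $u_k(t)$ the resulting energy, set $x_k^t(i)=\max\{x_k^{t-1}(i),\ell_k(u_k(t))\}$ for all $k$ and $i\le t$.

**Remark 1.** Each $\bar p_k$ is positive, continuous and nondecreasing, so (4) is a convex program. The algorithm has no tuning parameter and needs no horizon.

## V. Performance Analysis

With $0^0=1$, define

$$\overline R_K=1+\frac{\ln K}{e},\qquad \underline R_K=\sum_{j=1}^K\omega_j,\qquad \omega_j=\frac{(j-1)^{j-1}}{j^j}.$$

### A. Achievability

**Theorem 1.** *Take any stream and any sequence of feasible allocations, with energies $o_k(t)$. Let*

$$D_k(T)=\max_{0\le t\le T}\sum_{i\le t}(o_k(i)-1).$$

*For every $k$ and $T$, Algorithm 1 satisfies*

$$\sum_{t\le T}u_k(t)\le\overline R_KT+u_{\max}\sum_{j=1}^KD_j(T).\tag{5}$$

*In particular, its energy factor is at most $\overline R_K$.*

**Remark 2.** If the benchmark never runs ahead of its budgets, the last term vanishes at every finite $T$. Since (5) is pathwise, the schedule may come from any scheduler, including one that reacts to past energy use.

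### B. Converse

A *symmetric system* has identical devices, $\lambda=0$, and a constant common channel gain $|g|^2$ and frequency limit $f^{\max}$. Only $\Pi(t)$ varies. The window $\tau=T_{\rm rd}-c/f^{\max}$ is then optimal, and a share $\rho$ costs

$$h(\rho)=\kappa\,\psi(r/\rho),\qquad r=\frac{S\ln2}{B\tau},\qquad \kappa=\frac{N_0S\ln2}{|g|^2E^{\rm avg}}.$$

Here $r$ is the spectral efficiency, in nats/s/Hz, of a device that uploads alone.

**Theorem 2.**

*(a) Let $\zeta=K$, $r>0$ and $\epsilon>0$. In a symmetric system with $\kappa$ and $P^{\max}$ large enough, every causal policy has energy factor at least $\underline R_K-15/r-\epsilon$. Hence $R^*(K,K)\ge\underline R_K$.*

*(b) For $2\le\zeta\le K$,*

$$R^*(K,\zeta)\ge\Big(1-\frac1\zeta\Big)^{\zeta}\sum_{j=1}^K\frac1j.$$

**Corollary 1.** *For every $K\ge2$,*

$$1+\frac{\ln K}{e}-0.008<\underline R_K\le R^*(K,K)\le1+\frac{\ln K}{e}.$$

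*Moreover, $R^*(2,2)=5/4$, and $R^*(K,\zeta)\sim(\ln K)/e$ whenever $K$ and $\zeta$ both tend to infinity.*

For example, $R^*(40,40)$ lies between $2.34$ and $2.36$.

**Remark 3.** High spectral efficiency is necessary for a large loss. In a symmetric system, equal splitting already has factor at most $\psi(\zeta r)/\psi(r)$.

### C. Virtual-Queue Weights

The *virtual-queue rule* minimizes $\sum_kQ_k(t)u_k$, where $Q_k(1)=0$ and $Q_k(t+1)=(Q_k(t)+u_k(t)-1)^+$. In a symmetric system this is the exact solution of problem (P2) in [1]. The algorithm in [1] uses an approximation to that solution, which we do not analyze.

**Theorem 3.** *Let $m=\lceil\log_2K\rceil<\zeta$. Under any tie-breaking, the supremum over symmetric systems of the energy factor of the virtual-queue rule is at least*

$$\frac12\Big(\sqrt{\lfloor (K-1)/m\rfloor}-1\Big).$$

## VI. Conclusions

For a given schedule, long-term energy feasibility in the model of [1] cannot be preserved causally on arbitrary streams. When any number of devices may upload together, the worst-case loss is $1+(\ln K)/e$ to within $0.008$, and one convex program per round achieves this bound. We have not closed the remaining gap for $K\ge3$ or found the exact leading constant for fixed $\zeta$. We also do not claim that Algorithm 1 attains factor one on i.i.d. streams.

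## Appendix

### A. Proof of Lemma 1

In the last constraint of (2), the left side is concave in $\rho_k$ and the right side is convex in $\tau_k$. This constraint also keeps both variables away from zero. Thus $\mathcal A(t)$ is convex and compact, and (1) is positive and continuous on it.

The function $\psi(x)=\int_0^1e^{sx}ds$ is increasing and log-convex, and $1/(\rho\tau)$ is convex. So the second term of (1) is log-convex. The first term is log-convex or zero. Sums preserve log-convexity by Hölder's inequality. ∎

### B. Proof of Theorem 1

*1) One round.* Fix $t$. Let $u_k$ and $o_k$ be the energies of the algorithm and the benchmark, and put $\bar p_k=\bar p_k(u_k)$. Sums in this step run over $k\in\Pi(t)$.

Move a fraction $\theta$ of the way from the algorithm's allocation to the benchmark's. By Lemma 1, the result is feasible and its energies are at most $u_k(o_k/u_k)^\theta$. Since each $J_k$ is increasing, optimality gives

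$$\sum_kJ_k\big(u_k(o_k/u_k)^\theta\big)\ge\sum_kJ_k(u_k).$$

Differentiating at $\theta=0$ yields

$$\sum_k\bar p_ku_k\ln(o_k/u_k)\ge0.\tag{6}$$

Take any $y_k>0$, and let $\phi(y,q)=q(1+\ln(y/q))$. The inequality $z\ge1+\ln z$, at $z=y_ko_k/(\bar p_ku_k)$, gives

$$y_ko_k\ge u_k\phi(y_k,\bar p_k)+\bar p_ku_k\ln(o_k/u_k).$$

Sum over $k$ and use (6). Since $\phi$ is concave in $q$, Jensen's inequality gives

$$\sum_ky_ko_k\ge\sum_k\int_0^{u_k}\phi\big(y_k,p(\ell_k(v))\big)dv=\sum_k\sum_{i\le t}\int_{x_k^{t-1}(i)}^{x_k^t(i)}\phi(y_k,p(x))\,dx.\tag{7}$$

The equality is the change of variables (3).

*2) Summation over rounds.* The update rule has three consequences.

- The level $x_k^T(i)$ is nonincreasing in $i$, and $\sum_ix_k^T(i)=\sum_{t\le T}u_k(t)$.
- Every level is at most $u_{\max}$, because the empty new account forces $\ell_k(v)\le v$.
- If account $i$ rises in round $t$, it ends that round level with account $t$. The two then stay equal, so $x_k^T(i)=x_k^T(t)$.

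Define

$$Y(x)=\int_0^xp,\qquad G(x)=Y(x)\ln Y(x)-\int_0^xp\ln p,\qquad G(0)=0.$$

In round $t$, apply (7) with $y_k(t)=Y(x_k^T(t))$, which is positive for $k\in\Pi(t)$. By the third property, we may replace $y_k(t)$ by $y_k(i)$ in the integral for account $i$. Summing over $t\le T$ then gives

$$\sum_{k,t}y_k(t)o_k(t)\ge\sum_{k,i}\int_0^{x_k^T(i)}\phi(y_k(i),p(x))\,dx=\sum_{k,i}\big[y_k(i)+G(x_k^T(i))\big].$$

Each sequence $y_k(t)$ is nonnegative, nonincreasing and at most $Ku_{\max}$. Summation by parts therefore shows that

$$\sum_{k,i}G(x_k^T(i))\le\sum_{k,t}y_k(t)(o_k(t)-1)\le Ku_{\max}\sum_kD_k(T).\tag{8}$$

*3) The function $G$.* We have $G'=p\,(1+\ln(Y/p))$. Put $\bar x=(1+\ln K)/e$.

- On $[0,1/e]$, $p=1$ and $Y=x$, so $G=x\ln x$.
- On $[1/e,\bar x]$, $Y=p/e$, so $G'=0$ and $G=-1/e$.
- On $[\bar x,\infty)$, $p=K$ and $Y=Kz$, where $z=x-(\ln K)/e\ge1/e$. So $G=(K-1)/e+Kz\ln z$.

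It follows that, for all $x\ge0$,

$$G(x)\ge-\frac1e,\qquad G(x)\ge\frac{K-1}e+K(x-\overline R_K).\tag{9}$$

For $x\ge\bar x$, the second inequality is $z\ln z\ge z-1$. For $x<\bar x$, its right side is below $-1/e+K(2/e-1)<-1/e$.

Apply the second inequality in (9) to the accounts of device $k$, and the first to those of the other $K-1$ devices. The left side of (8) is then at least $K\big(\sum_{t\le T}u_k(t)-\overline R_KT\big)$. This proves (5). A sustainable stream has a benchmark with $D_j(T)=o(T)$ for every $j$, which gives the last claim. ∎

### C. Bursty Streams in Symmetric Systems

The function $h$ is strictly decreasing, log-convex and at least $\kappa$. Any policy pays at least $h(\rho)$ for a share $\rho$.

**Lemma 2.** *Let $d_1+\dots+d_n=0$ and $|d_k|\le\Delta$, where $\Delta\ge1$ and $nr\ge2\Delta$. The shares $\rho_k=\frac1n\big(1+\frac{d_k}{nr}\big)$ are positive, sum to one, and satisfy*

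$$\frac{h(\rho_k)}{h(1/n)}\le\exp\Big(-d_k+\frac{4\Delta^2}{nr}\Big).$$

*Proof.* Put $x=nr$ and $x_k=r/\rho_k=x-d_k+d_k^2/(x+d_k)$. Then

$$\ln\frac{\psi(x_k)}{\psi(x)}\le(x_k-x)+\ln\Big(1+\frac{d_k}x\Big)-\ln(1-e^{-x})\le-d_k+\frac{2\Delta^2+\Delta+1}{x}.\qquad∎$$

A *pattern* is a finite list of sets $\Pi_i$ with weights $w_i>0$. Write $W=\sum_iw_i$. The pattern is *affordable* if there are bandwidth splits $\rho^i$ such that

$$\sum_{i:\,k\in\Pi_i}w_i\frac{h(\rho_k^i)}{h(1/|\Pi_i|)}\le1\quad\text{for all }k.\tag{10}$$

This condition does not depend on $\kappa$ or on the labeling of the devices. We take $P^{\max}$ large enough that these splits and the equal splits are feasible.

To play the pattern *at scale $M$*, use each $\Pi_i$ for $\lfloor Mw_i/h(1/|\Pi_i|)\rfloor$ rounds. This takes at most $MW/\kappa$ rounds.

We build streams from episodes. Episode $\nu$ consists of $M_\nu$ empty rounds, followed by a relabeled copy of the pattern at scale $M_\nu$. Let $T_\nu$ be its last round, with $T_0=0$ and $M_\nu=\nu(1+T_{\nu-1})$.

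**Lemma 3.** *If the pattern is affordable, every such stream is sustainable. Suppose that, by the end of each episode $\nu$, a policy has spent expected energy at least $(V-o(1))M_\nu$ at some device. Then its energy factor is at least $V/(1+W/\kappa)$.*

*Proof.* By (10), the benchmark spends at most $M_\nu$ per device after the $M_\nu$ empty rounds, so it never runs ahead of its budgets. Also, $T_\nu\le M_\nu(1+W/\kappa+1/\nu)$. Finally, some fixed device satisfies the hypothesis for infinitely many $\nu$. ∎

### D. Proof of Theorem 2

*1) The adversary.* Both parts use patterns made of blocks $j=K,K-1,\dots,1$, played in this order on nested sets $\mathcal K_j$ of size $j$. Block $j$ lists all subsets of $\mathcal K_j$ of size $\min\{j,\zeta\}$ with equal weights, so that each member has total weight $v_j$. A block with $v_j=0$ is empty.

By convexity and monotonicity of $h$, the total energy in a round with $n$ uploads is at least $nh(1/n)$. At scale $M$, block $j$ therefore raises the average expected energy over $\mathcal K_j$ by at least $Mv_j-O(1)$.

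After block $j\ge2$, form $\mathcal K_{j-1}$ by removing the member with the smallest expected energy in the current episode. This does not lower the average. The last device thus spends at least $M\sum_jv_j-O(1)$ in expectation. The removals depend only on expectations, so the stream is deterministic.

If the pattern is affordable, Lemma 3 gives a lower bound that tends to $\sum_jv_j$ as $\kappa\to\infty$. To check affordability, relabel so that $\mathcal K_j=\{1,\dots,j\}$.

*2) Part (a).* The weights $\omega_j=\frac1j(1-\frac1j)^{j-1}$ decrease and satisfy

$$\prod_{k\le j}\omega_k=j^{-j},\qquad \omega_1=1,\qquad \frac1{ej}\le\omega_j\le\frac1{2j}\quad(j\ge2).$$

In this step, replace $\omega_{K+1}$ by $0$, and set

$$\Delta_j=1+\ln j,\qquad\delta_j=\frac{4\Delta_j^2}{jr},\qquad v_j=j(\omega_j-\omega_{j+1})(1-\delta_j)^+.$$

In block $j$, use $d_k=\ln(j\omega_k)$ for $k\le j$. These numbers sum to zero and lie in $[-1,\ln j]$. If $v_j>0$, then $jr>4\Delta_j^2$, so Lemma 2 applies. The left side of (10) is at most

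$$\sum_{j\ge k}v_j\frac{e^{\delta_j}}{j\omega_k}\le\sum_{j\ge k}\frac{\omega_j-\omega_{j+1}}{\omega_k}=1.$$

Hence the pattern is affordable. Since $\sum_jj(\omega_j-\omega_{j+1})=\underline R_K$, summation by parts gives

$$\underline R_K-\sum_jv_j\le\frac4r\Big[1+\sum_{j=2}^K\omega_j(\Delta_j^2-\Delta_{j-1}^2)\Big]\le\frac4r\Big[1+\sum_{j\ge2}\frac{1+\ln j}{j(j-1)}\Big]<\frac{15}r.$$

The last step uses $\sum_{j\ge2}\frac{\ln j}{j(j-1)}=\sum_{i\ge1}\frac{\ln(1+1/i)}{i}\le\frac{\pi^2}6$. This proves (a).

*3) Part (b).* Take $v_j=(1-1/\zeta)^\zeta/j$. For a positive vector $y$ with $\sum_ky_k=1$, let $\mu_i(y)$ be the geometric mean of its entries on $\Pi_i$, and define

$$F(y)=\sum_iw_i|\Pi_i|\,\mu_i(y).$$

Put $z_k=y_k^{1/\zeta}$ and $\bar z_j=\frac1j\sum_{k\le j}z_k$. The average of $\mu_i$ over block $j$ is at most $\bar z_j^\zeta$. For $j\ge\zeta$ this is Maclaurin's inequality, and for $j<\zeta$ it is the arithmetic-geometric mean inequality.

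Hardy's inequality [12, Thm. 326] states that $\sum_j\bar z_j^\zeta\le(\frac{\zeta}{\zeta-1})^\zeta\sum_kz_k^\zeta$ for nonnegative $z_k$ and $\zeta>1$. Hence

$$F(y)\le\sum_jjv_j\bar z_j^\zeta\le1.$$

Fix $\eta>0$ and maximize $F(y)+\eta\sum_k\ln y_k$ over the simplex. The maximizer is interior, so $\partial_kF+\eta/y_k$ has the same value for all $k$. Since $F$ is homogeneous of degree one, that value is $F(y)+\eta K$. Therefore

$$\sum_{i:\,k\in\Pi_i}w_i\frac{\mu_i(y)}{y_k}=\partial_kF(y)\le1+\eta K.$$

Apply Lemma 2 on $\Pi_i$ with $d_k=\ln(y_k/\mu_i(y))$. These numbers sum to zero and do not depend on $r$. For large $r$, the pattern is thus affordable once its weights are divided by $1+2\eta K$. Letting $\eta\to0$ proves (b). ∎

### E. Proof of Corollary 1

*1) The gap.* We have $\overline R_K-\underline R_K=\sum_{j=2}^K\beta_j$, where

$$\beta_j=\frac1e\ln\frac j{j-1}-\omega_j,\qquad e\omega_j=\exp\Big(-\int_{j-1}^j\ln x\,dx\Big).$$

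Jensen's inequality gives $\frac1{j-1/2}\le e\omega_j\le\ln\frac j{j-1}$. With $z=1/(2j-1)$ and $j\ge3$, it follows that

$$0\le e\beta_j\le2\operatorname{artanh}z-2z\le\frac{2z^3}{3(1-z^2)}\le\frac1{12j(j-1)(j-2)}.$$

Thus $\sum_{j\ge6}\beta_j\le1/(480e)<0.0008$. Also,

$$\sum_{j=2}^5\beta_j=\frac{\ln5}e-\Big(\frac14+\frac4{27}+\frac{27}{256}+\frac{256}{3125}\Big)<0.0066.$$

Together with Theorems 1 and 2(a), this proves the displayed bounds. The asymptotic claim follows from Theorems 1 and 2(b).

*2) Two devices.* Since $\underline R_2=5/4$, it remains to give a policy with this factor. In a round with one upload, minimize its energy. In a round with two, let

$$b_1=\min_a(u_1+u_2/4),\qquad b_2=\min_a(u_1/4+u_2).$$

We claim that one feasible allocation has both $u_1\le b_1$ and $u_2\le b_2$.

By Lemma 1, the set $\{(\ln u_1(a),\ln u_2(a)):a\in\mathcal A(t)\}+\mathbb R_+^2$ is closed and convex. If the claim fails, separation gives $\alpha\in[0,1]$ with

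$$\mu:=\min_au_1^\alpha u_2^{1-\alpha}>b_1^\alpha b_2^{1-\alpha}.$$

Let $H=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. The weighted arithmetic-geometric mean inequality gives $b_1\ge\mu e^H4^{-(1-\alpha)}$ and $b_2\ge\mu e^H4^{-\alpha}$. Hence

$$b_1^\alpha b_2^{1-\alpha}\ge\mu\exp\big(H-4\alpha(1-\alpha)\ln2\big).$$

With $z=2\alpha-1$, we have $\ln2-H=\sum_{n\ge1}\frac{z^{2n}}{2n(2n-1)}\le z^2\ln2$. So the exponent is nonnegative, which is a contradiction.

Choosing the claimed allocation gives $u_1\le o_1+o_2/4$ and $u_2\le o_2+o_1/4$ in every round. The energy factor is therefore at most $5/4$. ∎

### F. Proof of Theorem 3

Let $n=\lfloor(K-1)/m\rfloor$ and fix $\gamma\in(0,1)$. Choose $n$ disjoint groups of $m$ devices, none containing device 1. For each group, the pattern first lists every member alone, with weight $\gamma/2$. It then lists the group together with device 1, with weight $\gamma/4$.

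On a joint set, apply Lemma 2 with $d_1=m\ln2$ and $d_j=-\ln2$ for the members. Take $r$ so large that the error factor in the lemma is at most $1/\gamma$. The left side of (10) is then at most $\gamma/2+1/2$ for a member, and at most $n2^{-m}/4$ for device 1. So the pattern is affordable.

Consider an episode at scale $M$. During a joint round, each participating member has already made its solo uploads. Its queue is therefore at least

$$q=M(\gamma/2-W/\kappa)-h(1),$$

which is positive for large $\kappa$ and $M$. Let $X\ge Q_1$ be the energy spent so far by device 1, and put $h_0=h(1/(m+1))$. We claim that in each joint round

$$(X+q)\,u_1\ge qh_0.\tag{11}$$

If $\rho_1\le1/(m+1)$, then $u_1\ge h_0$ and (11) holds. Otherwise some member $j$ has $\rho_j<1/(m+1)<\rho_1$. The chosen shares minimize $\sum_kQ_kh(\rho_k)$, and it is feasible to move a little bandwidth from device 1 to device $j$. Hence

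$$Q_1|h'(\rho_1)|\ge Q_j|h'(\rho_j)|.$$

The ratio $|h'|/h$ is positive, and it is nonincreasing by log-convexity. Thus $Q_1h(\rho_1)\ge Q_jh(\rho_j)\ge qh_0$, which proves (11).

By (11), $(X+q)^2$ grows by at least $2qh_0$ in each joint round. At the end of the episode,

$$X\ge\sqrt{2q\,\big(n\gamma M/4-O(1)\big)}-q.$$

Apply Lemma 3, and let $\kappa\to\infty$ and then $\gamma\to1$. The resulting lower bound tends to $(\sqrt n-1)/2$. ∎
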